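# Limits of closed formulas for the weighted multinomial tail probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Li, and Hayashi constructed $O(1)$-computable upper and lower bounds for the binomial tail whose ratio is always below $89/44$ and is $1+O(1/n)$ in the regime of large deviation. They proposed an extension to multinomial distributions. We show that neither property extends to $n$ trials with $m+2\ge3$ outcomes when the weights of the outcomes are part of the input. Our results cover every *closed formula*, meaning a bounded number of o-minimal operations (such as arithmetic, $\exp$, $\ln$, and the error function) and roundings of numbers of size polynomial in $n$. No closed formula is within a constant factor of the tail for all parameters. For fixed outcome probabilities in the regime of large deviation, closed-formula bounds that hold for all weights have ratio at least $1+n^{-o(1)}$ at all but a vanishing fraction of weights and thresholds. In the same regime, the Bahadur–Rao expansion is an asymptotically optimal approximation for typical weights. Its root-mean-square relative error over a unit interval of thresholds has order $n^{-m/2}$, and no closed formula reduces this error by any fixed percentage.

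## 1. Introduction

Tail probabilities control error rates throughout statistics and information theory, and many applications need a formula for them that can be used in further calculations. Here we ask how accurate such a formula can be for the multinomial distribution. Consider a trial with $m+2$ outcomes, which have positive probabilities $p=(p_0,\dots,p_{m+1})$ and real weights that are not all equal. After an affine change and a relabeling, the weights are
$$x=(x_0,\dots,x_{m+1})=(0,1,\alpha_1,\dots,\alpha_m),\qquad \alpha\in[0,1]^m .$$
Let $S_n$ be the total weight of $n$ independent trials and let $\mu=p\cdot x$. For $0\le t\le\mu n$, the lower tail probability is
$$B_{n,t}(p,\alpha):=\Pr(S_n\le t)=\sum_{k\cdot x\le t}\binom{n}{k_0,\dots,k_{m+1}}\prod_i p_i^{k_i}. \tag{1}$$
The case $m=0$ is the binomial tail.

The standard estimate is the Chernoff bound
$$B^{\rm Ch}_{n,t}(p,\alpha):=\exp\bigl(-n\min\{D(\rho\|p):\rho\cdot x\le t/n\}\bigr), \tag{2}$$
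where $D$ is the relative entropy and $\rho$ ranges over probability vectors. It can exceed the tail by an unbounded factor. For $m=0$, Zhu, Li, and Hayashi [19] removed this defect. Their bounds $B^\downarrow\le B\le B^\uparrow$ meet three criteria.

- **(C1) Computability.** They take $O(1)$ elementary operations, including rounding to an integer.
- **(C2) Universal boundedness.** The ratio $B^\uparrow/B^\downarrow$ is below $89/44$ throughout the lower tail.
- **(C3) Asymptotic tightness.** The ratio tends to $1$ when $t/n$ is fixed in $(0,\mu)$. In fact it is $1+O(1/n)$.

The conclusion of Ref. [19] proposes a generalization to multinomial distributions. How much of (C1)–(C3) can survive a third outcome?

Earlier work describes the accuracy of particular expansions. Bahadur and Rao [2] obtained the asymptotics of the tail, with different constants in the lattice and nonlattice cases. Higher-order expansions depend on Diophantine properties of the weights [4, 13]. Dolgopyat and Fernando [9] showed that the Edgeworth expansion for a typical distribution with $d+1$ atoms has error of order $n^{-d/2}$. These results do not answer our question, because a formula that uses rounding can follow the jumps of a distribution function. The bounds in Ref. [19], evaluated at $\lfloor t\rfloor$, do exactly this.

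Lower bounds for computation with rounding are known for problems such as the greatest common divisor [1, 11, 15]. They concern exact answers and algebraic operations, whereas tail bounds are approximate and use transcendental functions.

In this paper we prove lower bounds for all formulas that combine a bounded number of o-minimal operations with roundings of polynomially bounded numbers. When $m\ge1$ and the weights are inputs, (C2) is impossible. The convergence in (C3) cannot have any power rate for bounds valid at all weights, even if the rate is required only at typical weights. For approximation at typical weights in the regime of large deviation, we determine the least possible mean-square error, including its constant factor. The common obstacle is that such a formula cannot detect the good rational approximations of $\alpha$.

Section 2 states the results. Section 3 relates the tail to Diophantine approximation. Section 4 studies closed formulas on arithmetic progressions. Section 5 proves the limits on bounds, and Sec. 6 proves the optimality of the Bahadur–Rao expansion. Section 7 lists remaining questions.

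## 2. Summary of results

### 2.1. Closed formulas

An expansion of the real field is *o-minimal* if every definable subset of $\mathbb R$ is a finite union of points and intervals. We fix any such structure in which $\exp$ is definable, and call its definable functions *tame*. Tame functions are Borel. They are closed under composition, case distinction, implicit definition, and optimization over definable sets. The structure can be chosen to contain the error function and the gamma function on $(0,\infty)$ [12, 17].

Apart from these closure properties, we use only the following consequence of cell decomposition [10, Chapters 3 and 7].

**(T)** *Suppose $\phi(y,z)$ is tame, with $y\in\mathbb R^d$ and $z\in\mathbb R$, and let $r\ge0$ be an integer. There is a constant $C$ such that, for every $y$, at most $C$ points divide $\mathbb R$ into open intervals on which $\phi(y,\cdot)$ is $C^r$ and has a monotone $r$th derivative.*

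**Definition 2.1.** A function $F$ of $n$ and a real vector $y$ is a *closed formula* if
$$F=\phi(\theta_n,y,k_1,\dots,k_r),\qquad k_i=\lfloor\phi_i(\theta_n,y,k_1,\dots,k_{i-1})\rfloor . \tag{3}$$
Here $\phi,\phi_1,\dots,\phi_r$ are fixed tame functions, and $\theta_n$ is a real vector of fixed dimension that contains $n$ and otherwise depends arbitrarily on $n$. We require that, for some constant $C$ and all $n\ge2$, every number that is rounded has absolute value at most $n^C$ on the inputs considered.

Closed formulas are closed under composition. The Chernoff bound is a closed formula, and so are the bounds in Ref. [19], which round numbers of size $O(n)$.

Some restriction on rounding is necessary. Every Kalmár elementary function is a fixed composition of arithmetic, integer division, and exponentiation [16]. With unrestricted rounding, $O(1)$ operations on enormous integers would therefore give the exact tail from the numerators and denominators of rational data.

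### 2.2. Bounds for the tail probability

Our first result rules out (C2), even for an approximation that is not required to be a bound.

**Theorem 2.2.** *Suppose $m\ge1$ and $\gamma>0$. Let $\Omega_n$ be the set of $(t,p,\alpha)$ with $0\le t\le\mu n$ and $\min_ip_i\ge e^{-n^\gamma}$. Then every positive closed formula $F_{n,t}(p,\alpha)$ satisfies*
$$\sup_{\Omega_n}\Bigl|\ln\frac{F_{n,t}(p,\alpha)}{B_{n,t}(p,\alpha)}\Bigr|\ge n^{\gamma-o(1)}. \tag{4}$$
*For $F=B^{\rm Ch}$ the supremum is $O(n^\gamma)$.*

Thus the exponent $\gamma$ is optimal and is already attained by the Chernoff bound. For $m=0$, Ref. [19] makes the supremum at most $\ln(89/44)$.

Theorem 2.2 uses very small outcome probabilities. The remaining results do not. Fix $m\ge1$, a positive probability vector $p$, and $0<f<p_1$, so that $f<\mu$ for every $\alpha$. Let $J_n:=[fn,fn+1]$. We write $\mathbb P$ and $\mathbb E$ for probability and expectation when $(\alpha,t)$ is uniform on $[0,1]^m\times J_n$, and we often omit the arguments $p,\alpha$.

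**Theorem 2.3.** *Suppose positive closed formulas satisfy $B^\downarrow_{n,t}\le B_{n,t}\le B^\uparrow_{n,t}$ for all $\alpha\in[0,1]^m$, all $t\in J_n$, and all large $n$. Then*
$$\lim_{n\to\infty}\mathbb P\bigl(B^\uparrow_{n,t}/B^\downarrow_{n,t}\le1+n^{-\delta}\bigr)=0\qquad\forall\,\delta>0. \tag{5}$$
*On the other hand, there is such a pair with ratio $1+O(1/\ln n)$ outside an event of probability $o(1)$.*

The pair in the last assertion uses one precomputed integer that depends on $n$, as Definition 2.1 allows. It shows that $n^{-\delta}$ in Eq. (5) cannot be replaced by a positive constant.

### 2.3. Approximations of the tail probability

Let $\lambda=\lambda(\alpha)>0$ be the unique number for which the tilted distribution
$$\tilde p_i:=\frac{p_ie^{-\lambda x_i}}{\sum_jp_je^{-\lambda x_j}} \tag{6}$$
has mean weight $f$. Let $\sigma^2$ and $\kappa_l$ be the variance and cumulants of the weight under $\tilde p$, and let $I=D(\tilde p\|p)$. For $t=fn+\xi$, the Bahadur–Rao formula and its expansion are
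$$g_{n,t}:=\frac{e^{-nI+\lambda\xi}}{\lambda\sigma\sqrt{2\pi n}},\qquad G_{n,t}:=g_{n,t}\Bigl(1+\sum_{1\le j\le m/2}\frac{P_j}{n^j}\Bigr). \tag{7}$$
Here $P_j$ is the coefficient of $\epsilon^{2j}$ in the formal series
$$\int_{\mathbb R}\frac{\exp\bigl[i\epsilon z\xi/\sigma+\sum_{l\ge3}\kappa_l(-iz/\sigma)^l\epsilon^{l-2}/l!\bigr]}{1+i\epsilon z/(\lambda\sigma)}\,\frac{e^{-z^2/2}}{\sqrt{2\pi}}\,dz . \tag{8}$$
Both $g$ and $G$ are tame, and $G=g$ for three outcomes. We measure the error of a formula $F$ at the weights $\alpha$ by
$$\mathcal E_n(F):=\Bigl(\int_{J_n}\Bigl|\frac{F_{n,t}}{B_{n,t}}-1\Bigr|^2dt\Bigr)^{1/2}. \tag{9}$$

**Theorem 2.4.** *There is $c>0$ such that, for every $\varepsilon>0$ and a suitable constant $C_\varepsilon$,*
$$\liminf_{n\to\infty}\mathbb P\bigl(c\,n^{-m/2}\le\mathcal E_n(G)\le C_\varepsilon n^{-m/2}\bigr)\ge1-\varepsilon. \tag{10}$$
*Moreover, every closed formula $F$ satisfies*
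$$\lim_{n\to\infty}\mathbb P\bigl(\mathcal E_n(F)\le(1-\varepsilon)\,\mathcal E_n(G)\bigr)=0\qquad\forall\,\varepsilon>0. \tag{11}$$

Equation (10) is a large deviation counterpart of the result in Ref. [9]. The main assertion is Eq. (11): rounding, which captures the jumps completely for two outcomes, gives no asymptotic gain for three or more. Theorems 2.3 and 2.4 also separate approximations from bounds. The formula $G$ is typically accurate to order $n^{-m/2}$, but closed-formula bounds valid for all weights typically certify no power of $n$.

## 3. Multinomial probabilities

### 3.1. Preliminary results

Put $N=\sqrt n$, $Q=N^m$, and $\mathbf e(z)=e^{2\pi iz}$. For a vector, $|\cdot|$ is the maximum norm, $\|\cdot\|$ is the distance in this norm to the nearest integer vector, and $\{\cdot\}$ is the coordinatewise fractional part. The norm of $L^2[0,1]$ is $\|\cdot\|_2$. We always take $n$ sufficiently large.

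By compactness, $\lambda$, $\sigma$, and $\tilde p_i$ are bounded above and away from zero. All implied constants in this section are uniform in $\alpha$ and $\xi\in[0,1]$.

Let $\tilde E$ denote expectation for trials with law $\tilde p$. Let $W=S_n-fn$ and $\vartheta(y)=e^{-\lambda y}\mathbf 1_{y\ge0}$. A change of measure gives
$$B_{n,fn+\xi}=g_{n,fn+\xi}\,\Psi(\xi),\qquad\Psi(\xi):=\lambda\sigma\sqrt{2\pi n}\;\tilde E\,\vartheta(\xi-W). \tag{12}$$
The Fourier transform of $\vartheta$ is $\hat\vartheta(\omega)=1/(\lambda+2\pi i\omega)$. Set $\chi(\omega)=\tilde E\,\mathbf e(-\omega W)$. By Plancherel's theorem, $\Psi=\sum_{s\in\mathbb Z}\Psi_s$ in $L^2$, where
$$\Psi_s(\xi):=\lambda\sigma\sqrt{2\pi n}\int_{s-1/2}^{s+1/2}\hat\vartheta(\omega)\chi(\omega)\,\mathbf e(\omega\xi)\,d\omega . \tag{13}$$

We have
$$|\chi(\omega)|^{2/n}=1-4\sum_{i<j}\tilde p_i\tilde p_j\sin^2[\pi\omega(x_i-x_j)].$$
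Keep the terms with $i=0$ and use $\|s\alpha\|\le\|(s+y)\alpha\|+|y|$. This gives a constant $c_0>0$ such that
$$|\chi(s+y)|\le e^{-c_0n(y^2+\|s\alpha\|^2)},\qquad s\in\mathbb Z,\ |y|\le\tfrac12 . \tag{14}$$
For $s\ne0$ let $w_s:=s^{-2}e^{-c_0n\|s\alpha\|^2}$ and $a_s:=\Psi_s(0)$. The following lemma is proved in Appendix A.

**Lemma 3.1.** *Uniformly in $S\subseteq\mathbb Z\setminus\{0\}$ and $s\neq0$,*
$$\Psi_0=G/g+o(1/Q), \tag{15}$$
$$\Bigl\|\sum_{s\in S}\Psi_s\Bigr\|_2^2=O\Bigl(\sum_{s\in S}w_s\Bigr), \tag{16}$$
$$\Psi_s(\xi)=a_s\mathbf e(s\xi)+O\Bigl(\frac1{N|s|}\Bigr),\qquad a_s=O\Bigl(\frac1{|s|}\Bigr). \tag{17}$$
*If in addition $\|s\alpha\|\le1/N$, then $|a_s|\ge c_1/|s|$ for a constant $c_1>0$.*

**Lemma 3.2.** *Let $T=\lfloor(\ln n)/5\rfloor$ and $L_n=\operatorname{lcm}(1,\dots,T)$. If $\|L_n\alpha\|\ge n^{-1/12}$, then $\Psi(\xi)=1+O(1/\ln n)$ for all $\xi\in[0,1]$. This condition holds with probability $1-o(1)$.*

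*Proof.* The last claim holds because $L_n\alpha$ is uniform modulo $1$. The prime number theorem gives $L_n\le n^{1/4}$. Hence the condition implies $\|s\alpha\|\ge n^{-1/3}$ for $1\le s\le T$. By Eq. (14), $|\chi(\omega)|\le e^{-c_0n^{1/3}}$ for $1/2\le|\omega|\le T$.

The indicator of a compact interval has a continuous majorant and a continuous minorant, each at $L^1$ distance $1/T$ from it, whose Fourier transforms are supported in $[-T,T]$. These are Selberg's functions [18]. Applying Fourier inversion to both, and using $\int_{-1/2}^{1/2}|\chi|=O(1/N)$, we obtain uniformly in $z>0$
$$\tilde E\,\mathbf 1_{[0,z]}(\xi-W)=\int_{-1/2}^{1/2}\widehat{\mathbf 1_{[0,z]}}(\omega)\chi(\omega)\mathbf e(\omega\xi)\,d\omega+O\Bigl(\frac1{TN}\Bigr).$$
Integration against $\lambda e^{-\lambda z}dz$ gives $\Psi=\Psi_0+O(1/T)$. Now apply Eq. (15). ∎

### 3.2. Connection with Diophantine approximation

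Call an integer $s$ *$K$-resonant* for $\alpha$ if $0<|s|\le KQ$ and $\|s\alpha\|\le K/N$. Following the idea of Ref. [9], we show that resonant frequencies account for almost all of the normalized error
$$Y(\xi):=Q\,\frac{B_{n,t}-G_{n,t}}{g_{n,t}},\qquad t=fn+\xi . \tag{18}$$

**Proposition 3.3.** *For every $\varepsilon>0$ there is $K$ such that the following holds with probability at least $1-\varepsilon$ for large $n$. There is a real trigonometric polynomial $V(\xi)=\sum_sv_s\mathbf e(s\xi)$, all of whose frequencies are $K$-resonant, with*
$$\sum_s|v_s|\le K,\qquad\|V\|_2\ge c_1,\qquad\|Y-V\|_2\le\varepsilon . \tag{19}$$

*Proof.* Let $S$ be the set of $K$-resonant $s$ with $|s|\ge Q/K$. For $s\ne0$ the point $s\alpha$ is uniform modulo $1$, so $\mathbb E\,e^{-bn\|s\alpha\|^2}=O(1/Q)$ for fixed $b>0$. With constants independent of $K$, it follows that
$$\mathbb E\sum_{|s|>KQ}Q^2w_s=O(1/K),\qquad\mathbb E\sum_{|s|\ge Q/K,\ \|s\alpha\|>K/N}Q^2w_s=O(Ke^{-c_0K^2/2}),$$
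$$\mathbb E\Bigl(\sum_{0<|s|<Q/K}Q^2w_s\Bigr)^{1/4}\le\sum_{0<|s|<Q/K}\mathbb E\,(Q^2w_s)^{1/4}=O(K^{-1/2}).$$
Also $\mathbb E|S|\le(2K)^{m+1}$. Fix a small $\varepsilon'\in(0,e^{-c_0})$. If $K$ is large, Markov's inequality shows that, with probability at least $1-\varepsilon$,
$$\sum_{s\notin S,\ s\ne0}Q^2w_s\le\varepsilon',\qquad|S|\le2(2K)^{m+1}/\varepsilon .$$

On this event let $V=Q\sum_{s\in S}a_s\mathbf e(s\xi)$, which is real because $a_{-s}=\overline{a_s}$. Lemma 3.1 gives $\|Y-V\|_2\le O(\sqrt{\varepsilon'})+o(1)$ and $\sum|v_s|=O(K|S|)$.

By Dirichlet's theorem, some $1\le s\le Q$ has $\|s\alpha\|\le1/N$. For this $s$ we have $Q^2w_s\ge e^{-c_0}>\varepsilon'$, so $s\in S$ and $\|V\|_2\ge Q|a_s|\ge c_1$. Choosing $\varepsilon'$ small, and finally enlarging the constant $K$ in the statement, completes the proof. ∎

Next we compare typical weights with nearly rational ones. Define
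$$\mathcal M_\delta:=\{\alpha\in[0,1)^m:\ |\alpha-u/q|\le n^{-2}\text{ for some }u\in\mathbb Z^m\text{ and integer }1\le q\le n^\delta\}. \tag{20}$$

**Lemma 3.4.** *Suppose $0<\delta<1/2$ and $\Delta=bn^{-\delta}$ for a constant $b>0$.*

*(a) Both $B_{n,t}/g_{n,t}$ and $(B_{n,t}-B_{n,t-\Delta})/(\lambda\Delta g_{n,t})$ tend to $1$ in probability.*

*(b) For $t\in J_n$ outside a set of measure $o(1)$, the interval $[t-\Delta,t]$ lies in $J_n$ and contains no possible value of $S_n$ for any $\alpha\in\mathcal M_{\delta/3}$.*

*Proof.* By Proposition 3.3, $\|Y\|_2$ is bounded in probability. Since $G/g=1+O(1/n)$ and $Q\ge N$, the quantity $N(B/g-1)$ is bounded in probability at both $t$ and $t-\Delta$. Part (a) follows from $g_{n,t-\Delta}=e^{-\lambda\Delta}g_{n,t}$ and $N\Delta\to\infty$.

If $\alpha\in\mathcal M_{\delta/3}$, every value of $S_n$ is within $1/n$ of a fraction with denominator at most $n^{\delta/3}$. There are $O(n^{2\delta/3})$ such fractions within distance $1$ of $J_n$. Each excludes a set of thresholds of measure $O(\Delta)$, which proves (b). ∎

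## 4. Closed formulas on arithmetic progressions

### 4.1. Local constancy

In this section all estimates are uniform in the real parameters $y$. A *progression* is a finite arithmetic progression of integers. It is *long* if it has at least $n^c$ terms for a fixed exponent $c>0$.

We say that long progressions *split* into progressions with a given property if all but $o(|P|)$ elements of each long progression $P$ can be covered by disjoint long subprogressions with that property. The new exponent and all other bounds may depend only on the old exponent and on the fixed data of the statement. A bounded number of splittings can be composed.

The idea of restricting the input until rounding becomes algebraic is used in Refs. [11, 15]. The following version for tame functions is proved in Sec. 4.4.

**Lemma 4.1.** *Suppose $\phi(y,z)$ is tame and $C$ is a constant. For all $y$ with $\sup_z|\phi(y,z)|\le n^C$, long progressions split into progressions on each of which $j\mapsto\lfloor\phi(y,j)\rfloor$ agrees with a real polynomial of bounded degree.*

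**Proposition 4.2.** *Suppose the closed formula $A(y,j)$ is bounded by a constant. Then long progressions split into progressions on which $A(y,\cdot)$ has oscillation $o(1)$.*

*Proof.* In Eq. (3), truncate each $\phi_i$ at $\pm n^C$, and truncate $\phi$ at the bound on $|A|$. This does not change $A$. Include $\theta_n$ among the parameters.

Suppose $k_1,\dots,k_{i-1}$ are polynomials in $j$ of bounded degree on a long progression. Substitute these polynomials into $\phi_i$, and regard their coefficients as further parameters. The result is a fixed tame function. By Lemma 4.1, $k_i$ is also a polynomial after another splitting.

After $r$ such rounds, $A$ agrees on each progression with a bounded tame function whose total variation is $O(1)$ by (T). Cut a progression of length $L$ into consecutive blocks of $\lfloor L^{1/2}\rfloor$ terms. The oscillation exceeds $L^{-1/4}$ on only $O(L^{1/4})$ blocks. Discard these blocks and the incomplete last block. ∎

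### 4.2. Nearly rational weights

For small $\delta$, the set $\mathcal M_\delta$ has vanishing measure. Nevertheless, a closed formula cannot certify that a typical point lies outside it.

**Proposition 4.3.** *Suppose $A(y,\alpha)$ is a closed formula with values in $\{0,1\}$, and $\delta>0$. Then $\int_{[0,1)^m}A(y,\alpha)\,d\alpha=o(1)$, uniformly over all $y$ for which $A(y,\cdot)$ vanishes on $\mathcal M_\delta$.*

*Proof.* The function $A(y,\{z+j\beta\})$, with $z,\beta\in[0,1)^m$ and $1\le j\le n^5$, is a closed formula. By Proposition 4.2, there is $c\in(0,1]$ such that progressions of length at least $n^\delta$ split into progressions of length at least $n^c$ on which this function is constant.

Let $v$ be a product of $\lceil4/c\rceil$ distinct primes in $[n^{c/2},n^c]$, so that $n^2\le v\le n^5$. Fix $z\in[0,1/v)^m$ and $u\in\{0,\dots,v-1\}^m$. For each divisor $q$ of $v$, put
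$$\rho(q):=\frac1q\sum_{j=1}^qA\bigl(y,\{z+ju/q\}\bigr).$$
If $q<n^\delta$, every point in this sum lies in $\mathcal M_\delta$, so $\rho(q)=0$.

If $q\ge n^\delta$, split $\{1,\dots,q\}$ as above with $\beta=\{u/q\}$. Each resulting progression $P$ has common difference less than $q$. As $q$ is squarefree, some prime $\ell\mid q$ does not divide this difference. Since $|P|\ge n^c\ge\ell$, at least $|P|/(2\ell)$ elements of $P$ are multiples of $\ell$. Summing over the progressions on which $A=1$ gives
$$\rho(q)\le2\sum_{\ell\mid q,\ \ell\text{ prime}}\rho(q/\ell)+o(1). \tag{21}$$

The same exponent $c$ serves every $q$, and $v$ has a bounded number of prime factors. Iterating Eq. (21) therefore yields $\rho(v)=o(1)$.

Finally, average over uniform $z$ and $u$. For $j$ coprime to $v$, the point $\{z+ju/v\}$ is uniform on $[0,1)^m$. Such $j$ form a fraction $1-o(1)$ of $\{1,\dots,v\}$, and the claim follows. ∎

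### 4.3. Resonant frequencies

For a bounded closed formula $A(\alpha,\xi)$, write $\hat A_\alpha(s)=\int_0^1A(\alpha,\xi)\mathbf e(-s\xi)\,d\xi$.

**Proposition 4.4.** *Suppose $A(\alpha,\xi)$ is a closed formula bounded by a constant, and $K\ge1$. Then the maximum of $|\hat A_\alpha(s)|$ over the $K$-resonant integers $s$ tends to $0$ in probability.*

We parametrize the weights so that a resonant frequency becomes an inverse modulo a large prime. We then show that the resulting phases cancel on every long progression, while $A$ is nearly constant there. Step 2 is a second moment argument in the style of Turán. Step 3 adapts the moment method for short character sums [8].

*Proof.* We may assume $|A|\le1$. Fix $\eta>0$. Let $E$ be the set of $\alpha$ for which $|\hat A_\alpha(s)|\ge\eta$ for some $K$-resonant $s$. Identify $[0,1)^m$ with the torus.

**Step 1: Covering of $E$.** The lattice
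$$\{(b/N,\ Q(b\cdot\alpha-a)):b\in\mathbb Z^m,\ a\in\mathbb Z\}$$
has covolume $1$. Fix $\kappa\in(0,1)$. A nonzero vector of norm less than $\kappa$ must have $b\ne0$. So the probability that such a vector exists is at most $(2\kappa N+1)^m\,2\kappa/Q\le2\cdot3^m\kappa$.

By Minkowski's second theorem [6], the product of the successive minima in the maximum norm is at most $1$. Outside the exceptional set there are therefore linearly independent integer vectors $(b_i,a_i)$, $0\le i\le m$, with
$$|b_i|\le RN,\qquad|b_i\cdot\alpha-a_i|\le R/Q,\qquad R:=\kappa^{-m}.$$
For large $n$ each $b_i$ is nonzero, and together they span $\mathbb R^m$.

Let $s$ be $K$-resonant, and write $s\alpha=u+r$ with $u\in\mathbb Z^m$ and $|r|\le K/N$. The integers
$$h_i:=sa_i-b_i\cdot u=b_i\cdot r-s(b_i\cdot\alpha-a_i)$$
satisfy $|h_i|\le(m+1)KR$. They are not all zero, because $s\neq0$. Choose $m$ independent vectors among the $b_i$, including one with $h_i\ne0$, as the rows of a matrix $M$. The corresponding vectors $a,h\in\mathbb Z^m$ satisfy
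$$|M\alpha-a|\le R/Q,\qquad sa\equiv h\pmod{M\mathbb Z^m},\qquad0<|h|\le(m+1)KR . \tag{22}$$

For a nonsingular integer matrix $M$, let $U(M)=\{\alpha:\|M\alpha\|\le R/Q\}$. For $\alpha\in U(M)$, let $a(\alpha)$ be the integer vector nearest to $M\alpha$. It is well defined modulo $M\mathbb Z^m$. Let $E(M,h)$ be the set of $\alpha\in U(M)$ for which some integer $s$ satisfies both $s\,a(\alpha)\equiv h$ and $|\hat A_\alpha(s)|\ge\eta$.

Apart from the exceptional set, $E$ is covered by the sets $E(M,h)$. There are $O(1)$ choices of $h$ and $O(Q^m)$ integer matrices with entries in $[-RN,RN]$. Each $U(M)$ has measure $(2R/Q)^m$. It thus suffices to prove, for each fixed $h\neq0$, that $E(M,h)$ has relative measure $o(1)$ in $U(M)$ for all but an arbitrarily small fraction of these matrices. We can then let $\kappa\to0$.

**Step 2: Choice of a prime.** Fix a small $\tau>0$. Call $M$ *good* if $h\notin M\mathbb F_\ell^m$ for some prime $\ell\in[N^\tau,N^{1/5}]$.

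A uniform matrix over $\mathbb F_\ell$ is singular with probability at least $1/\ell$. Given that it is singular, its image contains all nonzero vectors with the same probability, which is at most $1/2$. So its image omits $h$ with probability $\rho_\ell\ge1/(2\ell)$.

Now let $M$ be uniform among integer matrices with entries in $[-RN,RN]$. For distinct primes $\ell,\ell'$, its residue modulo $\ell\ell'$ is within $O(\ell\ell'/N)$ of uniform in total variation. These errors sum to $O(N^{-1/5})$. By the Chinese remainder theorem, the number of suitable primes has mean $\sum\rho_\ell+o(1)$ and variance at most $\sum\rho_\ell+o(1)$.

Mertens' theorem gives $\sum\rho_\ell\ge\frac12\ln\frac1{5\tau}-o(1)$. By Chebyshev's inequality, the fraction of matrices that are not good is $O(1/\ln(1/\tau))$ for large $n$. This is arbitrarily small when $\tau$ is small.

**Step 3: Cancellation for a good matrix.** Let $M$ be good and nonsingular, with associated prime $\ell$. Choose a linear form $\psi$ on $\mathbb F_\ell^m$ that vanishes on the image of $M$ and has $\psi(h)=1$. Put $\nu(\alpha)=\psi(a(\alpha))$ and $\beta=\{M^{-1}h\}$.

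Translation by $\beta$ preserves $U(M)$, and $\nu(\alpha+\beta)=\nu(\alpha)+1$. Hence $\nu$ is uniform on $\mathbb F_\ell$ when $\alpha$ is uniform on $U(M)$. For $\alpha\in E(M,h)$, let $s(\alpha)$ be the first integer, in a fixed enumeration, that satisfies the conditions defining this set. Then
$$s(\alpha)\,\nu(\alpha)=1\quad\text{in }\mathbb F_\ell . \tag{23}$$

Define $w(\alpha,\xi)=\zeta(\alpha)\mathbf e(-s(\alpha)\xi)$ on $E(M,h)$, where $|\zeta(\alpha)|=1$ and $\zeta(\alpha)\hat A_\alpha(s(\alpha))>0$. Put $w=0$ elsewhere. Let $\langle\cdot\rangle$ denote the average over $U(M)\times[0,1]$. The relative measure of $E(M,h)$ is at most $\langle Aw\rangle/\eta$, so we must show that $\langle Aw\rangle=o(1)$.

Let $H=\lfloor N^{\tau/4}\rfloor$, so that $H^4\le\ell$. By translation invariance, we may replace $Aw$ by its average over the shifts $\alpha+j\beta$, $1\le j\le H$. Apply Proposition 4.2 to $j\mapsto A(\{\alpha+j\beta\},\xi)$. This gives
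$$\langle Aw\rangle\le\bigl\langle\max_P|w_P|\bigr\rangle+o(1),\qquad w_P:=\frac1{|P|}\sum_{j\in P}w(\alpha+j\beta,\xi). \tag{24}$$
The maximum is over the progressions in $\{1,\dots,H\}$ of length at least $n^c$, where $c>0$ depends only on $A$ and $\tau$. There are at most $H^3$ of them.

Fix $k=\lceil1/c\rceil$, expand $|w_P|^{2k}$, and integrate over $\xi$. A tuple $(j_1,\dots,j_{2k})$ contributes only if all the points $\alpha+j_i\beta$ lie in $E(M,h)$ and $\sum_{i\le k}s(\alpha+j_i\beta)=\sum_{i>k}s(\alpha+j_i\beta)$. By Eq. (23), this forces
$$\sum_{i\le k}\frac1{\nu(\alpha)+j_i}-\sum_{i>k}\frac1{\nu(\alpha)+j_i}=0\quad\text{in }\mathbb F_\ell .$$
For at most $k!\,|P|^k$ tuples, the second half is a permutation of the first. For every other tuple, the left side is a nonzero rational function of $\nu$, because $H,k<\ell$. It then has at most $2k$ zeros. Consequently,
$$\bigl\langle\max_P|w_P|^{2k}\bigr\rangle\le H^3\Bigl(\frac{k!}{n^{ck}}+\frac{2k}{\ell}\Bigr)\le\frac{k!\,H^3}{n}+\frac{2k}H=o(1).$$
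Equation (24) now gives $\langle Aw\rangle=o(1)$, uniformly over good matrices. ∎

### 4.4. Proof of Lemma 4.1

Step 1 follows the partition argument of Gowers [14, Sec. 5]. Step 2 uses a derivative estimate of the kind found in Ref. [5].

**Step 1: Polynomials.** Let $\Pi$ be a real polynomial of degree at most $d$. We claim that, uniformly in its coefficients, long progressions split into progressions on which
$$\Pi=\Pi^*+\text{constant}+o(1), \tag{25}$$
where $\Pi^*$ is a polynomial of degree at most $d$ with integer values on that progression.

We use induction on $d$, the case $d=0$ being trivial. After an affine substitution, the progression is $\{1,\dots,L\}$. Let $a$ be the coefficient of $j^d$. A theorem of Vinogradov (see Refs. [3, 14]) gives $\tau=\tau(d)\in(0,1/2]$ with the following property: for all large $L$ and all real $a$, some integer $1\le q\le L^{1/2}$ satisfies $\|aq^d\|\le L^{-\tau}$.

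Cut each residue class modulo $q$ into runs of $L'=\lfloor L^{\tau/(2d)}\rfloor$ terms, discarding at most $qL'\le L^{3/4}$ elements. On a run $j=j_0+qi$, $0\le i<L'$, the coefficient of $i^d$ is $aq^d$. Replacing it by the nearest integer changes $\Pi$ by at most $L^{-\tau/2}$. The induction hypothesis applies to the terms of lower degree, which proves Eq. (25).

**Step 2: Tame functions.** Absorb the affine substitution into the parameters, so that the progression is $\{1,\dots,L\}$ with $L\ge n^\delta$. Choose an integer $r>4C/\delta$ and apply (T). Discard the integers within distance $2L^{3/4}$ of a division point. Cut the rest into blocks of $\lfloor L^{1/2}\rfloor$ consecutive integers. In total $O(L^{3/4})$ elements are lost.

Let $z$ lie in the convex hull of a block. On each of $[z-L^{3/4},z]$ and $[z,z+L^{3/4}]$, the $r$th finite difference of $\phi$ with step $L^{3/4}/r$ has absolute value at most $2^rn^C$. By the mean value theorem, each interval contains a point where
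$$|\phi^{(r)}|\le(2r)^rn^CL^{-3r/4}.$$
Since $\phi^{(r)}$ is monotone, the same bound holds at $z$. On each block, $\phi$ therefore differs from a Taylor polynomial $\Pi$ of degree less than $r$ by $O(n^CL^{-r/4})=o(1)$.

Apply Step 1 to $\Pi$. On each resulting progression $P$, the function $\phi-\Pi^*$ has oscillation less than $1$, so $\lfloor\phi-\Pi^*\rfloor$ takes at most two values. With the coefficients of $\Pi^*$ as parameters, (T) shows that $\phi-\Pi^*$ has $O(1)$ monotone pieces. Thus $P$ consists of $O(1)$ runs on which
$$\lfloor\phi\rfloor=\Pi^*+\lfloor\phi-\Pi^*\rfloor=\Pi^*+\text{constant}.$$
Discarding the runs shorter than $|P|^{1/2}$ completes the proof. ∎

## 5. Limits on bounds for the tail probabilities

### 5.1. Asymptotic tightness

*Proof of Theorem 2.3.* It suffices to show, for $0<\delta<1/2$, that the set
$$E=\{(\alpha,t)\in[0,1]^m\times J_n:\ B^\uparrow_{n,t}\le(1+n^{-2\delta})B^\downarrow_{n,t}\}$$
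has measure $o(1)$.

Fix a positive integer $b$ and let $\Delta=bn^{-\delta}$. Let $A(t,\alpha)$ be the indicator of $B^\downarrow_{n,t}>B^\uparrow_{n,t-\Delta}$, which is a closed formula. If $A=1$, then $S_n$ has a possible value in $(t-\Delta,t]$. By Lemma 3.4(b), $A(t,\cdot)$ vanishes on $\mathcal M_{\delta/3}$ for all $t$ outside a set of measure $o(1)$. Proposition 4.3 gives $\mathbb P(A=1)=o(1)$.

On the other hand, Lemma 3.4(a) shows that
$$B_{n,t}>(1+n^{-2\delta})^2B_{n,t-\Delta}$$
with probability $1-o(1)$. If this holds and both $(\alpha,t)$ and $(\alpha,t-\Delta)$ belong to $E$, then $A=1$. Hence $E$ meets its translate by $bn^{-\delta}$ in the $t$ direction in a set of measure $o(1)$.

For fixed $R$, the translates of $E$ by $0,n^{-\delta},\dots,(R-1)n^{-\delta}$ thus have pairwise intersections of measure $o(1)$. Their union has measure at most $1+o(1)$. So $\limsup\mathbb P(E)\le1/R$ for every $R$, which proves Eq. (5).

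For the last assertion, use Lemma 3.2. If $\|L_n\alpha\|\ge n^{-1/12}$, take the bounds $g_{n,t}(1\pm C/\ln n)$ with $C$ sufficiently large. Otherwise take $p_0^n$ and $1$. These are closed formulas with $\theta_n=(n,L_n)$. ∎

### 5.2. Universal boundedness

*Proof of Theorem 2.2.* **Step 1: The lower bound.** We apply Sec. 3 to the uniform distribution $p^*$ with $f=1/(2m+4)$. The quantities $\lambda$ and $I$ below refer to this choice. Let $\Lambda=n^\gamma/2$ and
$$p_i(\alpha)=p_i^*e^{\Lambda x_i}/Z,\qquad Z=\sum_ip^*_ie^{\Lambda x_i}.$$
Then $p_i(\alpha)\ge e^{-\Lambda}/(m+2)$ and $p_1(\alpha)\ge2f$. So $(t,p(\alpha),\alpha)\in\Omega_n$ for all $t\in J_n$ and large $n$. With $E^*$ denoting expectation under $p^*$,
$$B:=B_{n,t}(p(\alpha),\alpha)=Z^{-n}E^*\bigl[e^{\Lambda S_n};\,S_n\le t\bigr]. \tag{26}$$

Fix $0<\delta<\min\{\gamma,1/2\}$. Put $\Delta=n^{-\delta}$ and $\Gamma=Z^{-n}e^{\Lambda t-nI}$. By Lemma 3.4(a), the interval $(t-\Delta/2,t]$ has mass at least $e^{-nI}/n$ under $p^*$ for all $(\alpha,t)$ outside a set of measure $o(1)$. Therefore
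$$B\ge\Gamma e^{-\Lambda\Delta/2}/n\qquad\text{with probability }1-o(1). \tag{27}$$
Equation (12) gives $B_{n,t}(p^*,\alpha)\le e^{\lambda-nI}$. For the thresholds in Lemma 3.4(b), Eq. (26) then yields
$$B\le e^\lambda\,\Gamma e^{-\Lambda\Delta}\qquad\forall\,\alpha\in\mathcal M_{\delta/3}. \tag{28}$$

Let $A(t,\alpha)$ be the indicator of $F_{n,t}(p(\alpha),\alpha)>\Gamma e^{-3\Lambda\Delta/4}$, which is a closed formula. Suppose the supremum in Eq. (4) is at most $\Lambda\Delta/8$ for infinitely many $n$. Along these $n$, Eq. (27) gives $\mathbb P(A=1)\to1$. But Eq. (28) and Proposition 4.3 give $\mathbb P(A=1)\to0$.

This contradiction shows that the supremum exceeds $n^{\gamma-\delta}/16$ for all large $n$. Since $\delta$ is arbitrarily small, Eq. (4) follows.

**Step 2: The Chernoff bound.** We use the method of types [7]. There are at most $(n+1)^{m+2}$ count vectors $k$. Each has probability between $(n+1)^{-m-2}e^{-nD(k/n\|p)}$ and $e^{-nD(k/n\|p)}$. In particular, $\ln(B/B^{\rm Ch})\le O(\ln n)$.

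Conversely, let $\rho$ attain the minimum in Eq. (2). Set $k_i=\lfloor n\rho_i\rfloor$ for $i\ge1$, and assign the remaining trials to outcome $0$. Then $k\cdot x\le t$ and $|k/n-\rho|\le(m+1)/n$. On $\Omega_n$ it follows that
$$n\,|D(k/n\|p)-D(\rho\|p)|=O(\ln n+n^\gamma).$$
Hence $\ln(B^{\rm Ch}/B)\le O(n^\gamma)$. ∎

## 6. Optimality of the Bahadur–Rao expansion

*Proof of Theorem 2.4.* Let $Z(\xi)=Q(F_{n,t}-G_{n,t})/g_{n,t}$ with $t=fn+\xi$. By Lemma 3.2, with probability $1-o(1)$,
$$Q\,\mathcal E_n(G)=(1+o(1))\|Y\|_2,\qquad Q\,\mathcal E_n(F)=(1+o(1))\|Z-Y\|_2 . \tag{29}$$
Fix $0<\varepsilon<c_1/2$, and take $K$ and $V$ from Proposition 3.3. With probability at least $1-\varepsilon$, we have $c_1/2\le\|Y\|_2\le K+\varepsilon$. This proves Eq. (10).

Let $A$ be $Z$ truncated to $[-K,K]$. It is a bounded closed formula in $(\alpha,\xi)$. Since $|V|\le K$, we have $|Z-V|\ge|A-V|$ pointwise. Therefore
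$$\|Z-V\|_2^2\ge\|V\|_2^2-2\Bigl|\int_0^1AV\,d\xi\Bigr|\ge\|V\|_2^2-2K\max_{s\ K\text{-resonant}}|\hat A_\alpha(s)| .$$
The maximum tends to zero in probability by Proposition 4.4. With probability at least $1-\varepsilon-o(1)$, it follows that
$$\|Z-Y\|_2\ge\|V\|_2-2\varepsilon\ge\|Y\|_2-3\varepsilon\ge(1-6\varepsilon/c_1)\|Y\|_2 .$$
The constant $c_1$ does not depend on $\varepsilon$. Using Eq. (29) and letting $\varepsilon\to0$ proves Eq. (11). ∎

All three theorems transfer to upper tails. Replacing each weight $x_i$ by $1-x_i$ exchanges the two tails, swaps $p_0$ and $p_1$, and preserves the uniform distribution of $\alpha$.

## 7. Conclusion

For closed formulas that take the weights as inputs, the universal constant and the $1/n$ rate of Ref. [19] are special to two outcomes. With three or more outcomes, the Chernoff bound already has the optimal worst-case exponent in the sense of Theorem 2.2. In the regime of large deviation, bounds valid for all weights have no power rate at typical weights, and the Bahadur–Rao expansion has asymptotically the least mean-square error there.

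These results do not restrict a formula designed for one fixed weight vector, such as a fixed lattice distribution. They also do not exclude (C3) without a rate. Two quantitative questions remain. What is the best typical gap between $n^{-o(1)}$ and $1/\ln n$ in Theorem 2.3? And how fast must the number of elementary operations grow with $n$ to reach a power rate?

## Appendix A: Proof of Lemma 3.1

In $\Psi_0$, substitute $\omega=z/(2\pi\sigma N)$. By Eq. (14), the range $|z|>\ln n$ contributes less than any power of $1/n$. On $|z|\le\ln n$, the cumulant series converges, and the integrand is that of Eq. (8) with $\epsilon=1/N$. Expand it to order $\epsilon^m$. The remainder contributes $O(\epsilon^{m+1}(\ln n)^{O(1)})=o(1/Q)$. The coefficients of odd powers of $\epsilon$ are odd in $z$ and integrate to zero. This proves Eq. (15).

For finite $S$, Minkowski's integral inequality and Parseval's identity give
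$$\Bigl\|\sum_{s\in S}\Psi_s\Bigr\|_2\le O(N)\int_{-1/2}^{1/2}\Bigl(\sum_{s\in S}|\hat\vartheta(s+y)\chi(s+y)|^2\Bigr)^{1/2}dy .$$
Equation (16) follows from $|\hat\vartheta(s+y)|\le1/|s|$ and Eq. (14). It extends to infinite $S$ by taking limits. The same two estimates, together with $|\mathbf e(y\xi)-1|\le2\pi|y|$, give Eq. (17).

Finally, suppose $s\alpha=u+r/N$ with $u\in\mathbb Z^m$ and $|r|\le1$. Let $X$ be the weight of one trial. Let $X'$ take the values $0,0,r_1,\dots,r_m$ on the respective outcomes. Then $(s+z/N)X\equiv(zX+X')/N$ modulo $1$. A Taylor expansion of the characteristic function gives, uniformly for bounded $z$,
$$\chi(s+z/N)=\zeta\,\bigl[e^{-2\pi^2\operatorname{Var}(zX+X')}+o(1)\bigr],\qquad\zeta=\mathbf e(sfn-N\tilde EX').$$
The phase $\zeta$ does not depend on $z$. The variance, taken under $\tilde p$, lies between $\tilde p_0\tilde p_1z^2$ and $(|z|+1)^2$. Also $\hat\vartheta(s+y)=\hat\vartheta(s)(1+O(|y|))$. Using Eq. (14) for large $z$, we conclude that
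$$|a_s|=\lambda\sigma\sqrt{2\pi}\,|\hat\vartheta(s)|\Bigl(\int_{\mathbb R}e^{-2\pi^2\operatorname{Var}(zX+X')}dz+o(1)\Bigr)\ge\frac{c_1}{|s|}.\qquad∎$$
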